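# Replica MUSIC: A Fourth-Root Error Bound for Pseudo-Spectra from Sampled Covariance Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fast MUSIC algorithm of Li et al. detects $K$ targets from $p$ columns of an $M\times M$ covariance matrix. Its guarantee is one-sided and of order $\gamma\sqrt{M/p}$, where $\gamma=\sigma_{K+1}/\sigma_K$. We give an adaptive column-sampling algorithm whose two-sided error on any prescribed grid of angles is $\tilde O(\kappa (KM)^{1/4}/\sqrt p)$. Here $\kappa\le\gamma/(1-\gamma)$ measures the spread of the noise eigenvalues. The bound requires $p$ to exceed $\mu K+\kappa^2M$ by logarithmic factors, where $\mu$ is the coherence. If also $\kappa^4p\le K$, a refinement that takes $\kappa$ as input attains $\tilde O(\kappa\sqrt{KM}/p)$. Under these conditions, the smaller of the two rates is optimal up to logarithms among all adaptive column-sampling algorithms. Optimality is proved for uniform linear arrays with $K\ge2$, $2K\mid M$, and $p$ at most a small constant times $M$.

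**Index Terms**—Massive MIMO radar, fast MUSIC, column sampling, randomized subspace iteration, minimax bounds.

## I. INTRODUCTION

Large antenna arrays allow a radar to separate closely spaced targets, but they make subspace processing expensive. With $M$ antennas and $K$ targets, MUSIC [1] needs the leading $K$ eigenvectors of an $M\times M$ covariance matrix. Merely reading that matrix takes quadratic time.

Li, Wang, Zhang, Cao and Zhao [2], [3] reduce the cost by randomized low-rank approximation. The main theorem of [2] concerns the Nyström approximation from $p$ uniformly sampled columns. It bounds the loss in peak height by a term of order $\gamma\sqrt{M/p}$, and it leaves the control of false peaks open.

The factor $\sqrt{M/p}$ persists in recent work, including Qing's Davis–Kahan bound for sampled columns [4]. Bhattacharjee, Musco and Rutkowski [5] determine, up to logarithms, how many columns are needed to approximate the top eigenvector of a bounded-entry matrix. These results concern whole eigenvectors. MUSIC needs only the distances from steering vectors to the signal subspace, and we show that these distances can be estimated far more accurately.

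Our results are as follows. The first two assume that $p$ exceeds $\mu K+\kappa^2M$ by logarithmic factors.

- **A two-sided fourth-root bound.** Theorem 1 replaces $\gamma\sqrt{M/p}$ by $\tilde O(\kappa(KM)^{1/4}/\sqrt p)$. The coherence does not enter the error. The parameter $\kappa$ is zero when the noise eigenvalues are equal, however low the signal-to-noise ratio.
- **Faster decay beyond $p=\sqrt{KM}$.** When $\kappa$ is supplied and $\kappa^4p\le K$, Theorem 2 gives the error $\tilde O(\kappa\sqrt{KM}/p)$.
- **A converse.** For a half-wavelength linear array with $K\ge2$, $2K\mid M$ and $\max\{K,\kappa^2M\}\le p\le c_0M$, Theorem 3 shows that no algorithm beats the smaller rate by more than $O(\sqrt{\log M})$.

Several ingredients come from earlier work:

- Subspace iteration with fresh random sparsification at each step is due to Greene et al. [6]. We start it from the estimator studied in [4].
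- Using two independent copies to remove a quadratic bias is the replica method of quantum Monte Carlo [7]. Koltchinskii and Lounici [8] use sample splitting in a related way.
- Spectral shifting appears in [9].
- Fourth-root rates and their $\chi^2$ lower bounds are classical in Gaussian signal detection [10].

Leverage sampling, medians, thresholding and control variates are standard tools. To our knowledge, the three theorems are new.

Sections II and III fix the notation and the problem. Section IV gives the algorithms, Section V states the bounds, and Section VI concludes. The proofs are in the Appendix.

## II. NOTATION

We write $\|\cdot\|$ for the Euclidean or spectral norm, $X_{i:}$ for row $i$ of $X$, and $e_i$ for a coordinate vector. The symbols $C$, $c_0$ and $\lesssim$ refer to absolute constants. The notation $\tilde O$ hides logarithms of $M$, the grid size and the inverse failure probability.

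Let $S\in\mathbb C^{M\times M}$ be positive semi-definite, with eigenvalues $\sigma_1\ge\dots\ge\sigma_M$ and $\sigma_K>\sigma_{K+1}$. The columns of $U$ are its leading $K$ orthonormal eigenvectors.

**TABLE I. Parameters of $S$.**

| Symbol | Definition | Meaning |
|---|---|---|
| $\mu$ | $\frac MK\max_i\lVert U_{i:}\rVert^2$ | coherence |
| $\gamma$ | $\sigma_{K+1}/\sigma_K$ | gap ratio |
| $\kappa(S)$ | $(\sigma_{K+1}-\sigma_M)/(\sigma_K-\sigma_{K+1})$ | relative noise spread |

Always $\kappa(S)\le\gamma/(1-\gamma)$. Below, $\kappa$ may be $\kappa(S)$ or any upper bound on it.

## III. SYSTEM MODEL

### A. The Pseudo-Spectrum

In radar, $S$ is the sample covariance of the antenna signals. As in the theorems of [2], we impose no statistical model on it. An algorithm accesses $S$ by reading columns.

Fix a grid $\Theta$ of $L$ angles, with steering vectors normalized to $\|a(\theta)\|=1$. The array geometry is arbitrary except in the converse. Define
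$$d(\theta)=\|(I-UU^H)a(\theta)\|,\qquad P_{\rm music}(\theta)=d(\theta)^{-2}.$$
An estimate $\hat d$ gives the pseudo-spectrum $\hat P=\hat d^{-2}$. Where $d>0$, the inequality $|\hat d-d|\le\varepsilon$ is equivalent to
$$\left|\sqrt{\frac{P_{\rm music}(\theta)}{\hat P(\theta)}}-1\right|\le\varepsilon\,\frac{\|a(\theta)\|}{\|(I-UU^H)a(\theta)\|}.$$
It therefore limits both missed peaks and false peaks.

### B. The Nyström Guarantee

In this notation, [2, Theorem 1] states that if $p\ge4.5\mu K\log(K/\delta)$, then with probability at least $1-\delta$ the Nyström estimate satisfies
$$\tilde d(\theta)-d(\theta)\le2\gamma\sqrt{M/p}\,\|U^Ha(\theta)\|.\tag{1}$$
Near a peak, $\|U^Ha\|$ is close to one. Since $\tilde d\le1\le d+\|U^Ha\|$, the bound is informative only if $p>4\gamma^2M$.

A sharper analysis of that estimator cannot improve the order of (1). Take $S=(1-\gamma)aa^H+\gamma I$ with all $|a_i|=M^{-1/2}$, so that $d=0$ at $a$. For every $x$ with at most $p$ nonzero entries,
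$$\tan\angle(Sx,a)=\gamma\tan\angle(x,a)\ge\gamma\sqrt{M/p-1}.$$
Thus orthogonal projection onto the span of sampled columns has to be replaced by something else.

## IV. REPLICA APPROXIMATIONS

Choose a batch size $m\le M$ and a failure probability $\delta\in(0,1)$. Set
$$T=\lceil\log_{100}M\rceil,\quad J=\Big\lceil32\log\frac{L(M+4)}\delta\Big\rceil,\quad \eta=\kappa\sqrt{\frac Mm},\quad \tau=\kappa\sqrt{\frac Km}.$$

### A. Sampled Subspace Iteration

Let $s$ be the smallest eigenvalue of the leading $(K+1)\times(K+1)$ submatrix of $S$, and put $A=S-sI$.

Let $Q\in\mathbb C^{M\times K}$ be zero or have orthonormal columns. Define $\mathrm{Sample}(Q)$ to be a random diagonal matrix $D$ with independent diagonal entries. The entry $D_{ii}$ equals $1/\pi_i$ with probability
$$\pi_i=\min\{1,\ m/M+m\|Q_{i:}\|^2/K\},$$
and is zero otherwise. Forming $AD$ or $DA$ requires only the selected columns of $S$.

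> **Algorithm 1: One replica**
> 1. Draw $D_0=\mathrm{Sample}(0)$. Let $Q_0$ hold the top $K$ left singular vectors of $AD_0^{1/2}$.
> 2. For $t=1,\dots,T$, draw $D_t=\mathrm{Sample}(Q_{t-1})$. Let $Q_t$ have $K$ orthonormal columns whose span contains the range of $AD_tQ_{t-1}$.
> 3. Return $Q_T$.

### B. Pairing Independent Replicas

A replica may have subspace error of order $\eta$, but its error along any fixed direction is only of order $\tau$. Two independent replicas therefore have errors with a small inner product. To exploit this, we use the oblique projector
$$\mathcal P(X,X';D)=X(X'^HDX)^{-1}X'^HD,$$
taken to be zero if the inverse does not exist. It is unchanged when $X$ or $X'$ is multiplied on the right by an invertible matrix.

> **Algorithm 2: Replica MUSIC**
> 1. Generate independent replicas $Q^{(j)},Q'^{(j)}$ for $j=1,\dots,J$.
> 2. For each $a=a(\theta)$, compute $\hat z^{(j)}=a-\mathcal P(Q^{(j)},Q'^{(j)};I)\,a$.
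> 3. Return $\hat d(\theta)=\big(\operatorname{median}_j\operatorname{Re}\,a^H\hat z^{(j)}\big)_+^{1/2}$.

### C. Refinement Near the Peaks

A column of $S$ also yields an exact row of $AQ$, that is, one row of an exact power step. The refinement samples such rows. It uses Algorithm 2 to account for large residual entries that the sample might miss. Unlike Algorithm 2, it takes $\kappa$ as input.

> **Algorithm 3: Refined Replica MUSIC**
> 1. Run Algorithm 2. For each $j$, generate a further independent replica $Q''^{(j)}$ and draw $D^{(j)}=\mathrm{Sample}(Q''^{(j)})$.
> 2. At angles with $\hat d(\theta)\ge\eta$, return $\check d(\theta)=\hat d(\theta)$.
> 3. At the other angles, set $h_i=\big(\operatorname{median}_j|\hat z_i^{(j)}|-140\tau\big)_+^2$ and
> $$g_j=\operatorname{Re}\,a^HD^{(j)}\big[I-\mathcal P(AQ^{(j)},AQ'^{(j)};D^{(j)})\big]a+\sum_i(1-D^{(j)}_{ii})h_i.$$
> Return $\check d(\theta)=(\operatorname{median}_jg_j)_+^{1/2}$.

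Step 3 uses only the rows of $AQ^{(j)}$ and $AQ'^{(j)}$ selected by $D^{(j)}$. Both algorithms have the column budget
$$p=5mJ(3T+4)=O\big(m\log M\log(LM/\delta)\big).\tag{2}$$
Within this budget, preprocessing takes $O(Mp^2)$ operations, as in [2]. Each angle then takes $O(JMK)$ operations.

## V. PERFORMANCE BOUNDS FOR REPLICA MUSIC

### A. Overview

The upper bounds assume
$$\max\{35\mu K\log(600KT),\ 400\kappa^2M\}\le m\le M.\tag{3}$$
Up to constants and logarithms, the first requirement is the hypothesis of (1). In the same sense, with $\kappa=\kappa(S)$, the second holds whenever (1) is informative. The constants are not optimized, and the improvement we claim is in the order of the error.

### B. The Fourth-Root Bound

**Theorem 1.** *Assume $\kappa(S)\le\kappa$ and (3). With probability at least $1-\delta$, Algorithm 2 stays within the budget (2) and, for every $\theta\in\Theta$,*
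$$|\hat d(\theta)-d(\theta)|\le120\,\kappa\,\frac{(KM)^{1/4}}{\sqrt m}.$$
*On the same event, the error is at most $500\kappa\sqrt{K/m}$ at every $\theta\in\Theta$ with $\max\{d(\theta),\hat d(\theta)\}\ge\eta$.*

The coefficient in (1) is thus multiplied by $\tilde O\big((\kappa/\gamma)(K/M)^{1/4}\big)$, and the bound holds in both directions. If $\sigma_{K+1}=\sigma_M$, as in the example of Section III-B, the output equals exact MUSIC with probability at least $1-\delta$.

### C. The Bound for Larger Samples

**Theorem 2.** *Assume $\kappa(S)\le\kappa$ and (3). With probability at least $1-\delta$, Algorithm 3 stays within the budget (2) and, for every $\theta\in\Theta$,*
$$|\check d(\theta)-d(\theta)|\le C\kappa\,\frac{\sqrt{KM}}m\Big(1+\kappa\,(m/K)^{1/4}\Big).$$

The last factor is at most two when $\kappa^4m\le K$. Under (3), this is automatic for $m\le K^{1/3}M^{2/3}$. It also holds for every $m\le M$ if $\kappa\le(K/M)^{1/4}$.

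### D. Limits of Column Sampling

Define
$$\varepsilon^\star(p)=\kappa\min\Big\{\frac{(KM)^{1/4}}{\sqrt p},\ \frac{\sqrt{KM}}p\Big\}.$$
Let $\mathcal C_\kappa$ be the class of positive semi-definite matrices with $\mu\le2$, $\gamma\le\kappa$ and $\kappa(S)\le\kappa$. Consider the half-wavelength array $a(\theta)_i=M^{-1/2}e^{-\mathrm j\pi i\sin\theta}$, $0\le i<M$, at the angles
$$\theta_l=\arcsin(2l/K),\qquad 0\le l<\lfloor K/2\rfloor.$$

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$, $2K\mid M$, $\kappa>0$ and $\max\{K,\kappa^2M\}\le p\le c_0M$. Take any randomized algorithm that adaptively reads at most $p$ columns and outputs estimates $\bar d(\theta_l)$. For some $S\in\mathcal C_\kappa$, with probability at least $1/4$,*
$$\max_l|\bar d(\theta_l)-d(\theta_l)|\ge c_0\,\varepsilon^\star(p)/\sqrt{\log M}.$$

**Corollary 1.** *Assume in addition that $p\ge C(K\log M+\kappa^2M)\log^2M$ and $\kappa^4p\le K$. The best error at these angles attainable with probability $4/5$ throughout $\mathcal C_\kappa$ lies between $c_0\varepsilon^\star(p)/\sqrt{\log M}$ and $C\varepsilon^\star(p)\log^2M$.*

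For the upper estimate, take $\delta=1/5$ and solve (2) for $m$. Use Theorem 1 if $m\le\sqrt{KM}$ and Theorem 2 otherwise, stopping the algorithm if it would exceed its budget.

## VI. CONCLUSION

The factor $\sqrt{M/p}$ in the fast MUSIC guarantee is not a limit of column sampling. Under (3), independent replicas reduce it to $(KM)^{1/4}/\sqrt p$, up to logarithms, and also control false peaks. Corollary 1 identifies the optimal joint dependence on $M$, $K$, $p$ and $\kappa$ in its range. When $\kappa^4p>K$, Theorems 1 and 2 still apply, but we do not know whether the extra factor in Theorem 2 is necessary.

## APPENDIX

The algorithms are invariant under scaling of $S$, so in Parts A–D we assume $\sigma_K-\sigma_{K+1}=1$. Cauchy interlacing gives $\sigma_M\le s\le\sigma_{K+1}$. Hence
$$A=U\Lambda U^H+R,\qquad R=R^H,\quad RU=0,\quad\|\Lambda^{-1}\|\le1,\quad\|R\|\le\kappa.$$
By (3), $\tau\le\kappa\le\eta\le1/20$. At a fixed angle, write $a=Uc+z$ with $U^Hz=0$, so that $\|c\|\le1$ and $\|z\|=d$.

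We use two elementary facts.

**(F1)** If $J$ independent trials each fail with probability at most $1/8$, then fewer than $J/4$ fail, except with probability $e^{-J/32}$. This is Hoeffding's inequality.

**(F2)** If $x,d,\alpha,\beta\ge0$ and $|x^2-d^2|\le\alpha d+\beta$, then $|x-d|\le\alpha+\sqrt\beta$. If $x+d>0$, then also $|x-d|\le\alpha+\beta/(x+d)$. The second claim follows by dividing by $x+d$. It implies the first unless $x+d\le\sqrt\beta$, in which case the first is immediate.

### A. Analysis of the Sampler

The matrix Bernstein inequality [11, Theorem 1.6] states the following. Let $Z_i$ be independent, centered $K\times K$ matrices with $\|Z_i\|\le b$. If $\sum\mathbb EZ_iZ_i^H$ and $\sum\mathbb EZ_i^HZ_i$ have norm at most $v$, then
$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2K\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

**Lemma 1.** *Fix $Q$ and let $D=\mathrm{Sample}(Q)$. Put $w_i=1/\pi_i$ if $\pi_i<1$, and $w_i=0$ otherwise.*

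*(a) We have $w_i\le M/m$ and $\|D\|\le M/m$. For fixed $X$ and $y$,*
$$\mathbb E\|Dy\|^2\le\tfrac Mm\|y\|^2,\qquad\mathbb E\|X^HDy\|^2\le\|X^Hy\|^2+\sum_iw_i\|X_{i:}\|^2|y_i|^2.$$

*(b) If $X\in\mathbb C^{M\times K}$ has range inside that of $Q$ and $\|X\|^2\le2$, then $w_i\|X_{i:}\|^2\le2K/m$.*

*(c) If each of $X_1,X_2$ is either $U$ or a matrix as in (b), then $\|X_1^H(D-I)X_2\|\le1/2$, except with probability $1/(300T)$.*

*Proof.* The variables $D_{ii}-1$ are independent and centered, with modulus and variance both at most $w_i$. Also $\mathbb ED_{ii}^2=1/\pi_i\le M/m$. This gives (a). Part (b) follows from $\|X_{i:}\|\le\|Q_{i:}\|\,\|X\|$.

For (c), take $Z_i=(D_{ii}-1)(X_1)_{i:}^H(X_2)_{i:}$. Both matrices satisfy $\|X_k\|^2\le 2$ and $w_i\|(X_k)_{i:}\|^2\le2\mu K/m$. Bernstein's inequality therefore applies with $b=2\mu K/m$ and $v=4\mu K/m$. The failure probability is at most $2Ke^{-m/(35\mu K)}\le1/(300T)$. ∎

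**The column budget.** Algorithm 3 draws $B=J(3T+4)$ batches, and Algorithm 2 draws a subset of them. Given the past, each batch size is a sum of independent Bernoulli variables with total mean at most $2m$. The total size $N_c$ thus satisfies $\mathbb E2^{N_c}\le e^{2mB}$, and
$$\Pr(N_c>4mB)\le(e^2/16)^{mB}\le e^{-J/32}.$$
Outside this event, the total stays within (2) after adding the $K+1$ columns used for the shift.

### B. Analysis of One Replica

**Lemma 2.** *There are an event $\mathcal G$ of probability at least $0.99$ and a random matrix $E$, both determined by the run of Algorithm 1, such that $Q_T$ and $U+E$ have the same range on $\mathcal G$. Moreover, $U^HE=0$ and $\|E\|\le4\eta$ always, and*
$$\mathbb E\|E^Hy\|^2\le16\tau^2\|y\|^2\quad\text{for every fixed }y.\tag{4}$$

*Proof.* We construct decreasing events $\mathcal G_t$ and matrices $E_t$, setting $E_t=0$ outside $\mathcal G_t$.

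Let $\mathcal G_0$ be the event $\|U^HD_0U-I\|\le1/2$. On it, the $K$th singular value of $AD_0^{1/2}$ is at least that of $\Lambda U^HD_0^{1/2}$, hence at least $1/\sqrt2$. Also $\|(I-UU^H)AD_0^{1/2}\|=\|RD_0^{1/2}\|\le\eta$. Therefore $\|(I-UU^H)Q_0\|\le\sqrt2\eta$. The matrix
$$E_0=(I-UU^H)Q_0(U^HQ_0)^{-1}$$
has norm at most $2\eta$, and $U+E_0$ has the range of $Q_0$.

For $t\ge1$, put $X=U+E_{t-1}$. Inductively, $\|X\|^2\le1+16\eta^2\le1.04$. Let $\mathcal G_t$ be the part of $\mathcal G_{t-1}$ on which
$$\|U^HD_tX-I\|\le\tfrac12,\qquad\|X^H(D_t-I)X\|\le\tfrac12.$$
Since $AD_tX=U\Lambda(U^HD_tX)+RD_tX$, on $\mathcal G_t$ the matrix $Q_t$ has the range of $U+E_t$, where
$$E_t=RD_tX(U^HD_tX)^{-1}\Lambda^{-1}.$$
Here $U^HE_t=0$ and $\|E_t\|\le2\kappa\sqrt{M/m}\,\|D_t^{1/2}X\|\le4\eta$. By Lemma 1(c), $\mathcal G_T$ fails with probability at most $(2T+1)/(300T)\le0.01$.

Let $\psi_t=\sup_{\|y\|=1}\mathbb E\|E_t^Hy\|^2$. We have
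$$\|E_t^Hy\|^2\le4\cdot\mathbf 1_{\mathcal G_{t-1}}\|X^HD_tRy\|^2,\qquad X^HRy=E_{t-1}^HRy.$$
Applying Lemma 1(a) and (b) conditionally on the past gives
$$\psi_t\le4\kappa^2\psi_{t-1}+8\tau^2.$$
Since $4\kappa^2\le1/100$ and $\psi_0\le4\eta^2$, we obtain $\psi_T\le4\eta^2/M+9\tau^2\le16\tau^2$. Take $E=E_T$ and $\mathcal G=\mathcal G_T$. ∎

### C. Proof of Theorem 1

**Lemma 3.** *Let $X=U+E$, $X'=U+E'$, $r=z-Ec$ and $r'=z-E'c$. Suppose that $D$ is Hermitian and $\|(X'^HDX)^{-1}\|\le b$. Then $\Phi=a^HD[I-\mathcal P(X,X';D)]a$ satisfies*
$$|\Phi-z^HDz|\le\|E^HDz\|+\|E'^HDr\|+\frac b2\big(\|X^HDr'\|^2+\|X'^HDr\|^2\big).\tag{5}$$

*Proof.* The matrix $H=D[I-\mathcal P(X,X';D)]$ satisfies $HX=0$ and $X'^HH=0$. Since $a=Xc+r=X'c+r'$,
$$\Phi=r'^HHr=r'^HDr-(X^HDr')^H(X'^HDX)^{-1}X'^HDr.$$
Now use $r'^HDr=z^HDz-z^HDEc-c^HE'^HDr$ and $\|c\|\le1$. ∎

*Proof of Theorem 1.* Fix an angle and a pair of replicas, and take their independent matrices $E,E'$ from Lemma 2. Since $X'^HX=I+E'^HE$, Lemma 3 applies with $D=I$ and $b=2$.

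The vectors $r,r'$ are orthogonal to $U$ and have norm at most $\rho=d+4\eta\le1.2$. In particular, $X'^Hr=E'^Hr$ and $X^Hr'=E^Hr'$. Moreover, $r$ is independent of $E'$, and $r'$ is independent of $E$. By (4), the right side of (5) has expectation at most
$$8\tau\rho+32\tau^2\rho^2\le10\tau\rho.$$
Markov's inequality and Lemma 2 show that $|a^H\hat z^{(j)}-d^2|\le100\tau\rho$, except with probability $0.1+0.02<1/8$. By (F1),
$$|\hat d^2-d^2|\le100\tau d+400\tau\eta,$$
except with probability $e^{-J/32}$.

By (F2), $|\hat d-d|\le100\tau+20\sqrt{\tau\eta}\le120\sqrt{\tau\eta}$, which is the first claim. When $\hat d+d\ge\eta$, (F2) gives the bound $500\tau$. A union bound over the $L$ angles and the budget event completes the proof. ∎

### D. Proof of Theorem 2

Put $\zeta=\sqrt{K/m}\le1$, so that $\tau=\kappa\zeta$ and $\tau\sqrt{M/m}=\eta\zeta$. For the analysis, define $h_i$ and $g_j$ at every grid angle. Fix one angle, and suppress $j$ where possible. Let $\Phi$ be the quadratic form in $g_j$. Then
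$$g_j-d^2=\operatorname{Re}(\Phi-z^HDz)+\sum_i(D_{ii}-1)(|z_i|^2-h_i).\tag{6}$$

**Step 1: The residual entries.** On the good events of the first two replicas,
$$\hat z-z=-Ec-X(X'^HX)^{-1}E'^Hr.$$
The $i$th entry has modulus at most $\|E^He_i\|+2.04\|E'^Hr\|$. By (4), this bound has expectation at most $14\tau$. Markov's inequality and (F1) give
$$\big|\operatorname{median}_j|\hat z_i^{(j)}|-|z_i|\big|\le140\tau\quad\text{for all }i,$$
except with probability $Me^{-J/32}$. On this event, $\sqrt{h_i}\le|z_i|\le\sqrt{h_i}+280\tau$, and so
$$0\le|z_i|^2-h_i\le560\tau|z_i|.\tag{7}$$

**Step 2: The sum in (6).** Condition on all replicas and suppose that (7) holds. The sums for different $j$ are then independent and centered. Each has variance at most
$$(M/m)(560\tau d)^2=(560\eta\zeta d)^2.$$
By Chebyshev's inequality and (F1), fewer than $J/4$ of them exceed $1680\eta\zeta d$ in modulus, except with probability $e^{-J/32}$.

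**Step 3: The first term in (6).** Drop the conditioning of Step 2. On the good event of $Q$, the matrix $AQ$ has the range of $U+F$, where $F=RE\Lambda^{-1}$. Define $F'$ in the same way. By Lemma 2,
$$U^HF=0,\qquad\|F\|\le4\kappa\eta,\qquad\mathbb E\|F^Hy\|^2\le16\kappa^2\tau^2\|y\|^2.$$

Both $D^{1/2}F$ and $D^{1/2}F'$ have norm at most $4\eta^2\le0.01$. By Lemma 1(c), $\|U^HDU-I\|\le1/2$ with probability at least $0.99$. In that case $\|(U+F')^HD(U+F)-I\|\le2/3$. Thus Lemma 3 applies with $F,F'$ in place of $E,E'$, and with $b=3$. Its vectors $r=z-Fc$ and $r'=z-F'c$ now have norm at most $\rho=d+4\kappa\eta$.

The matrices $F$, $F'$ and $D$ are independent. For fixed $y$, Lemma 1(a) gives
$$\mathbb E\|F^HDy\|^2\le16\eta^2\tau^2\|y\|^2.\tag{8}$$
Let $E''$ and $\mathcal G''$ belong to the third replica. Write $U=(U+E'')-E''$, and use Lemma 1(b) and (4):
$$\mathbb E[\mathbf 1_{\mathcal G''}w_i]\,\|U_{i:}\|^2\le4\zeta^2+32\tau^2M/m\le5\zeta^2.$$
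For fixed $y$ orthogonal to $U$, Lemma 1(a) and (8) then imply
$$\mathbb E\big[\mathbf 1_{\mathcal G''}\|(U+F)^HDy\|^2\big]\le(10\zeta^2+32\eta^2\tau^2)\|y\|^2\le11\zeta^2\|y\|^2.\tag{9}$$

The same bounds hold for $F'$. By independence, we may condition on $r'$ and take $y=r'$ in the bounds for $F$, and likewise take $y=r$ in those for $F'$. The right side of (5), multiplied by $\mathbf 1_{\mathcal G''}$, therefore has expectation at most $8\eta\tau\rho+33\zeta^2\rho^2$. Hence
$$|\Phi-z^HDz|\le20(8\eta\tau\rho+33\zeta^2\rho^2),$$
except with probability $0.05+0.03+0.01<1/8$. These trials are independent over $j$, so (F1) applies.

**Step 4: Combining the bounds.** More than half of the indices $j$ satisfy the bounds of both Steps 2 and 3. At a refined angle, (6) therefore gives
$$|\check d^2-d^2|\lesssim\eta\zeta d+\zeta^2d^2+\kappa^2\eta^2\zeta.$$
There $\hat d<\eta$, so Theorem 1 gives $d\le121\eta$ and hence $\zeta^2d^2\lesssim\eta\zeta d$. By (F2),
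$$|\check d-d|\lesssim\eta\zeta+\kappa\eta\sqrt\zeta,$$
which is the claimed bound. At every other angle, Theorem 1 gives error at most $500\tau\le500\eta\zeta$.

We have excluded $M+3$ events per angle and one budget event. Their total probability is at most $L(M+4)e^{-J/32}\le\delta$. ∎

### E. Proof of Theorem 3

We first show that a few small row means are hard to detect. We then embed this detection problem in a covariance matrix. Auxiliary symbols in this part are defined afresh.

For even $n$, let
$$Z=\beta\mathbf 1^T+G\in\mathbb R^{(n/2)\times n},$$
where the rows of $G$ are independent $\mathcal N(0,I-\mathbf 1\mathbf 1^T/n)$ vectors, independent of $\beta$. For an integer $q$ with $1\le q\le n/2$, set
$$b=(2q\log n)^{-1/2},\qquad\omega=\tfrac1{200}\min\{q^{-1},n^{-1/2}\}.$$
Under hypothesis $H_0$, $\beta=0$. Under $H_1$, the $\beta_i$ are independent, equal to $0$ with probability $1-\omega$ and to each of $\pm b$ with probability $\omega/2$.

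**Lemma 4.** *Let $n\ge100$. If a test adaptively reads at most $q$ rows and columns of $Z$ in total, then its acceptance probabilities under $H_0$ and $H_1$ differ by at most $0.1$.*

*Proof.* We simulate the test from a matrix $Z'$, distributed given $\beta$ as the first $q$ columns of $Z$, together with at most $q$ queries to entries of $\beta$.

- For the $t$th distinct column query, use column $t$ of $Z'$ in the unread rows, and the earlier answers in the rows already read.
- For a query to row $i$, obtain $\beta_i$. Draw the missing entries from their conditional law given $\beta_i$ and the entries of that row already shown.

Given $\beta$, the rows are independent and each row is exchangeable. The conditional law of a row's unseen entries thus depends on the values shown, but not on their positions. By induction on the queries, the simulated answers have the correct law.

The row means of $Z'$ are $y_i\sim\mathcal N(\beta_i,\nu^2)$, where $\nu^2=1/q-1/n\ge1/(2q)$. The deviations from these means are independent of $(y,\beta)$, so they can be treated as internal randomness. Fix all internal randomness. The test now sees $y$ and queries at most $q$ entries of $\beta$.

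Let $\mathcal J(y)$ be the set queried when every answer is zero. Unless $\beta$ has a nonzero entry in $\mathcal J(y)$, the output is a fixed function of $y$. The difference of acceptance probabilities is therefore at most
$$\mathrm{TV}(P_0^y,P_1^y)+P_1\big(\beta_i\ne0\text{ for some }i\in\mathcal J(y)\big),\tag{10}$$
where $P_0^y$ and $P_1^y$ are the laws of $y$ under the two hypotheses.

Put $\vartheta=b/\nu\le(\log n)^{-1/2}$ and $\ell_i=e^{-\vartheta^2/2}\cosh(\vartheta y_i/\nu)$. The likelihood ratio of $y$ is $\prod_i(1-\omega+\omega\ell_i)$. Under $H_0$, $\mathbb E\ell_i=1$ and $\mathbb E\ell_i^2=\cosh\vartheta^2\le2$. Hence
$$\chi^2(P_1^y\,\|\,P_0^y)\le e^{n\omega^2/2}-1\le e^{1/80000}-1.$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the first term of (10) is at most $0.002$.

Under $H_1$, all $|y_i|/\nu$ are at most $\vartheta+2\sqrt{\log n}$, except with probability $1/n$. For such $y$ we have $\ell_i\le e^{5/2}<13$, and
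$$P_1(\beta_i\ne0\mid y)=\frac{\omega\ell_i}{1-\omega+\omega\ell_i}\le\omega\max\{1,\ell_i\}\le13\omega.$$
The second term of (10) is thus at most $1/n+13q\omega\le0.075$. ∎

**The covariance matrices.** Set
$$n=M/K,\qquad k=\lfloor K/2\rfloor,\qquad q=\lceil60p/K\rceil,\qquad\epsilon=10^{-4}\kappa.$$
The hypotheses give $n\ge1/c_0$, $q\le61c_0n$ and $\epsilon\le10^{-4}\sqrt{q/n}$. For small $c_0$, we have $q\le n/2$, and both $n$ and $n\omega$ exceed any prescribed constant.

Partition the antenna indices into their $K$ residue classes modulo $K$. Let $v_l$ be the normalized indicator of class $l$, and let $V=[v_0,\dots,v_{K-1}]$. If $\Omega$ is the unitary $K\times K$ Fourier matrix, then $a(\theta_l)=V\Omega e_l$. Define
$$\Gamma=\begin{cases}\frac12I,&K<64,\\[2pt]\frac12I+\frac18(\Omega+\Omega^H),&K\ge64.\end{cases}$$
The entries of $\Omega$ have modulus $K^{-1/2}$, and $\Omega^2$ is a permutation matrix. In both cases, therefore,
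$$\tfrac14I\preceq\Gamma\preceq\tfrac34I,\qquad|(\Gamma\Omega)_{ll}|\ge\tfrac1{16}.\tag{11}$$

For each $l<k$, take a matrix $Z_l$ of the form above, with Gaussian part $G_l$. Let $H$ be the real symmetric matrix whose block with rows in class $l+k$ and columns in class $l$ is
$$\frac\epsilon{\sqrt n}\begin{bmatrix}Z_l\\-Z_l\end{bmatrix}.$$
Apart from these blocks and their transposes, $H$ is zero. Put
$$S_0=V\Gamma^{-1}V^H+H,\qquad S=S_0+6\epsilon I.$$

**Lemma 5.** *Suppose that all the Gaussian parts have norm at most $3\sqrt n$. Suppose that the mean vectors vanish outside one block $l$, whose mean vector $\beta\in\{0,\pm b\}^{n/2}$ has at most $n\omega$ nonzero entries. Let $\rho=\sqrt2\,\epsilon\|\beta\|$. Then $S\in\mathcal C_\kappa$ and $d(\theta_l)\ge\rho/20$. If $\beta=0$, then $d(\theta_l)=0$.*

*Proof.* Write $H=W+rv_l^T+v_lr^T$, where $r$ equals $\epsilon(\beta;-\beta)$ on class $l+k$ and vanishes elsewhere. Then
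$$WV=0,\qquad V^Hr=0,\qquad\|W\|\le5\epsilon,\qquad\|r\|=\rho.$$
From $\rho^2\le\epsilon^2n\omega/q$ and $\epsilon\le10^{-4}\sqrt{q/n}$, we obtain
$$\rho^2\le\epsilon\le10^{-4},\qquad\epsilon\rho\le10^{-8}n^{-1/2},\qquad|r_i|\le10^{-4}n^{-1/2}.\tag{12}$$

*Eigenvalues.* Compressing $S_0$ to the range of $V$ and to its orthogonal complement gives $\lambda_K(S_0)\ge4/3$ and $\lambda_{K+1}(S_0)\le5\epsilon$. For $x=Vc+y$ with $V^Hy=0$,
$$x^HS_0x\ge\|c\|^2-2\rho\|c\|\|y\|-5\epsilon\|y\|^2\ge-6\epsilon\|y\|^2.$$
Thus $S\succeq0$, and both $\gamma$ and $\kappa(S)$ are at most $11\epsilon\le\kappa$.

*Signal subspace.* Projecting the eigenvector equation for $S_0$ onto the complement of $V$ gives
$$\|(I-VV^H)U\|\le\tfrac34\big(\rho+5\epsilon\|(I-VV^H)U\|\big),$$
so this norm is at most $0.76\rho$. Hence $U$ has the range of $V+E$ for some $E$ with $V^HE=0$ and $\|E\|\le\rho$. Invariance of this range under $S_0$ means that
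$$re_l^T+WE=E(\Gamma^{-1}+e_lr^TE).$$
Consequently,
$$\|E-re_l^T\Gamma\|\le5\epsilon\rho+\rho^3\le6\epsilon\rho.\tag{13}$$
Since $(V+E)^H(V+E)\succeq I$,
$$\|U_{i:}\|\le\|(V+E)_{i:}\|\le n^{-1/2}+|r_i|+6\epsilon\rho.$$
By (12), $\mu\le2$.

*Distance.* If $\beta=0$, then $E=0$ and $d(\theta_l)=0$. Otherwise, the vector $y=r-VE^Hr$ is orthogonal to $V+E$ and has norm at most $1.01\rho$. By (11) and (13),
$$d(\theta_l)\ge\frac{|y^Ha(\theta_l)|}{\|y\|}=\frac{|r^TE\Omega e_l|}{\|y\|}\ge\frac{(1/16-6\epsilon)\rho}{1.01}\ge\frac\rho{20}.\qquad∎$$

*Proof of Theorem 3.* Define
$$\rho_0^2=\frac{\epsilon^2n\omega}{4q\log n}.$$
Substituting the parameters gives $\rho_0\gtrsim\varepsilon^\star(p)/\sqrt{\log M}$. Suppose that an algorithm has error less than $\rho_0/40$ with probability greater than $3/4$ on every matrix in $\mathcal C_\kappa$.

Draw the $G_l$ independently, each conditioned on $\|G_l\|\le3\sqrt n$. An $n_1\times n_2$ standard Gaussian matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $2e^{-t^2/2}$ [12, Corollary 5.35]. Before conditioning, $G_l$ is such a matrix times a projector. Each conditioning therefore removes probability at most $2e^{-n/2}$.

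First let all mean vectors be zero. For some $l$, the expected number of columns read from classes $l$ and $l+k$ is at most $p/k\le3p/K$. This number exceeds $q$ with probability at most $1/20$. Fix this $l$, and let its mean vector follow $H_0$ or $H_1$.

A column of $S$ from these two classes is determined by one column or one row of $Z_l$. The other columns do not depend on $Z_l$. We can thus form a test as in Lemma 4. Run the algorithm, and reject if it requests more than $q$ columns from these classes. Otherwise, accept exactly when $\bar d(\theta_l)<\rho_0/40$.

Under $H_0$, Lemma 5 shows that the test accepts with probability at least $3/4-1/20=0.7$.

Under $H_1$, the number of nonzero entries of $\beta$ is binomial with mean $n\omega/2$. By Chebyshev's inequality, it lies in $[n\omega/4,n\omega]$ with probability at least $0.95$ when $c_0$ is small. Then $\rho\ge\rho_0$, and Lemma 5 gives $S\in\mathcal C_\kappa$ and $d(\theta_l)\ge\rho_0/20$. The test therefore accepts with probability at most $0.3$.

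Removing the conditioning on $G_l$ changes each acceptance probability by at most $2e^{-n/2}$. Their difference still exceeds $0.1$, which contradicts Lemma 4. ∎
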